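\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}

\title{A Shuffling Proof of Risk Recovery from Random Label-Subset Membership Queries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A classifier can be trained without exact labels by asking, for each example, whether its class lies in a random set of $m$ out of $k$ labels. Su, Li, Hua, and Yang showed that the supervised risk equals $m$ times the mean subset loss after a positive response, minus $m-1$ times the mean subset loss after a negative response. Their derivation computes the response-conditioned densities and inverts them with combinatorial identities. This paper proves the same theorem by shuffling the wrong labels and inserting the true label at a random position. A positive query then holds the true label and $m-1$ wrong labels, a negative query holds $m$ wrong labels, and all the shuffled wrong labels have the same expected loss. The identity follows by linearity of expectation. No probability or density is evaluated, and $k$ never enters the calculation. We also derive the accompanying guarantees for the unbiased and corrected estimators.
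\end{abstract}

\begin{IEEEkeywords}
Weak supervision, label-subset membership queries, risk rewriting, random permutations, coupling.
\end{IEEEkeywords}

\section{Introduction}

An annotator who cannot name the class of an example may still be able to say whether it appears on a given list. Such answers are a form of weak supervision, as are partial labels~\cite{cour} and complementary labels~\cite{ishida,feng}. A standard first step in learning from them is to rewrite the supervised risk in terms of what is observed.

Su, Li, Hua, and Yang~\cite{su} did this for random label-subset membership queries. An example $(X,Y)$ has a hidden label in $\{1,\ldots,k\}$. The learner sees $X$, a uniformly random set $L$ of $m$ labels, and the response $s=\mathbf{1}\{Y\in L\}$. If $\bar\ell$ is the loss of a predictor $f$ averaged over the labels in $L$, their main theorem states that the supervised risk is
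\[
R(f)=m\,E[\bar\ell\mid s=1]-(m-1)\,E[\bar\ell\mid s=0].
\]
The number of classes is absent from this formula. It is present in each intermediate result of~\cite{su}: the response proportions, the two conditional densities, and the inversion formulas. This suggests that none of those quantities is needed.

We avoid them by choosing how to sample the query. Shuffle the wrong labels, insert the true label at a random position, and query the first $m$ entries. The response depends only on the insertion position, so it says nothing about the example or the shuffle. If $c$ is the expected loss at a random wrong label, then
\[
m\,E[\bar\ell\mid s=1]=R(f)+(m-1)c,
\qquad
E[\bar\ell\mid s=0]=c.
\]
A positive query carries $m-1$ unwanted copies of $c$, and a negative query measures $c$.

This paper makes two contributions:
\begin{itemize}
\item We prove the risk identity \cite[Theorem~1]{su} for every $k$, every $1\le m\le k-1$, every data distribution, and every loss for which its terms are finite. The proof uses no auxiliary lemma or cited theorem.
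\item For completeness, we pass from the identity to the finite-sample guarantees by standard concentration arguments. The bounds for the corrected estimator come out slightly sharper than in~\cite{su}.
\end{itemize}

Section~II discusses earlier work. Section~III states the identity and the excess-risk bound, and compares the proof with previous ones. Section~IV treats risk correction, and Section~V concludes. Proofs are in the appendices, and Appendix~A alone proves the main theorem.

\section{Related Work}

\subsection{Risk rewriting for complementary and partial labels}

Ishida et al.~\cite{ishida} rewrote the risk for one uniform complementary label and an arbitrary loss. Feng et al.~\cite{feng} extended this to sets of complementary labels by expressing the class posterior through the observed distribution. They also described the yes/no protocol considered here, keeping its negative answers. Katsura and Uchida~\cite{katsura} studied candidate sets of a fixed size. Chiang and Sugiyama~\cite{chiang} unified many such rewritings as decontamination of the observed distribution. Our argument does not reconstruct the latent distribution.

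\subsection{Query-based supervision}

Kawamoto and Uchida~\cite{kawamoto} derived risk-recovering losses for labels obtained by questioning an annotator. Hutton, Melrod, and Shao~\cite{hutton} studied sample complexity when the learner chooses its subset queries.

The closest work is~\cite{su}, from which we take the model, the identity, and the estimators. It contains two arguments. The general one, laid out in its Section~III, proceeds through conditional densities. The other, in its Section~V-C, checks the identity for the mean absolute error by conditioning on $(x,y)$. That check extends readily to any loss, and it then becomes the shortest earlier argument we know. We compare with both. The version of~\cite{su} available to us omits the appendices, so the comparison rests on its main text.

\subsection{Shuffling and subset sampling}

Inserting a card at a uniform position in a uniformly shuffled deck leaves the deck uniformly shuffled. This classical fact underlies the analysis of the top-in-at-random shuffle by Aldous and Diaconis~\cite{aldous}. In local differential privacy, the subset mechanism of Wang et al.~\cite{wang} reports either the true value with $m-1$ random others, or $m$ random others. Its estimator is derived from inclusion probabilities. The same two cases appear in our construction.

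\subsection{Position of the present work}

Neither the identity nor the insertion device is new. Our contribution is to use insertion to build the queries for both responses from one list of wrong labels, independent of the response. The unwanted term is then visibly the same in both groups, and it cancels without being computed.

\section{Shuffled Label-Subset Queries and Risk Recovery}

\subsection{Problem Setting}

Let $(X,Y)$ have an arbitrary distribution on $\mathcal X\times\mathcal Y$, where $\mathcal Y=\{1,\ldots,k\}$. Fix $1\le m\le k-1$, and write $\mathcal Q_m$ for the family of $m$-element subsets of $\mathcal Y$. For a measurable predictor $f:\mathcal X\to\mathbb R^k$ and a measurable loss $\ell:\mathbb R^k\times\mathcal Y\to\mathbb R$, put
\begin{align*}
R(f)&:=E[\ell(f(X),Y)],\\
\bar\ell(x,L;f)&:=\frac1m\sum_{j\in L}\ell(f(x),j).
\end{align*}
We abbreviate $\bar\ell(X,L;f)$ to $\bar\ell$. Each $\ell(f(X),j)$ is taken to be integrable. This is the same as requiring the expectations in the identity to be finite, which~\cite{su} leaves implicit.\footnote{If $\bar\ell$ is integrable under both responses, then by Assumption~\ref{as:query} so is $\bar\ell(X,A;f)$ for each fixed $A\in\mathcal Q_m$. Write $a_j=\ell(f(X),j)$. Comparing two sets that differ only by exchanging $i$ and $j$ shows that $a_j-a_i$ is integrable. Hence so is $a_j=\bar\ell(X,A;f)+\frac1m\sum_{i\in A}(a_j-a_i)$. The converse is immediate.}

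\subsection{Data Generation Process}

The observation model is that of \cite[Assumption~1]{su}.

\begin{assumption}\label{as:query}
Given $(X,Y)$, the query $L$ is uniform on $\mathcal Q_m$, and $s=\mathbf 1\{Y\in L\}$. The learner receives $n$ independent copies $(x_i,L_i,s_i)$ of $(X,L,s)$.
\end{assumption}

Both responses have positive probability because $1\le m\le k-1$. The assumption fixes only the joint law of $(X,Y,L)$, so a proof may use any sampling procedure that produces this law.

\subsection{Risk Rewriting and Empirical Objective}

\begin{theorem}[Risk identity of Su et al.~\cite{su}]\label{th:main}
Under Assumption~\ref{as:query},
\begin{equation}\label{eq:main}
R(f)=m\,E[\bar\ell\mid s=1]-(m-1)\,E[\bar\ell\mid s=0].
\end{equation}
\end{theorem}

The proof in Appendix~A replaces the three preparatory results of~\cite{su}. These give the response proportions (Lemma~1 there), the densities $p(x,L\mid s)$ with their binomial normalizers (Proposition~1), and the recovery of $p(x,y)$ by summation over subsets (Lemma~2).

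It also removes the calculations in the conditional argument of \cite[Section~V-C]{su}. Completed to a proof of \eqref{eq:main}, that argument uses, for $j\ne y$,
\begin{align*}
P(j\in L\mid x,y,s=1)&=\frac{m-1}{k-1},\\
P(j\in L\mid x,y,s=0)&=\frac{m}{k-1}.
\end{align*}
It sums the losses against these weights and checks that the terms in $k$ cancel. To average over $(x,y)$, it then needs $P(s=1\mid x,y)=m/k$ and Bayes' rule, which show that both groups have the same latent distribution. That argument is already short, so the saving here is smaller. In our proof none of the three probabilities is evaluated, and the independence of the response from the example is part of the construction.

The proof also shows why $k$ is absent from \eqref{eq:main}. Once the query is built, the only distributional facts used are that the response is independent of the example and the list, and that the listed wrong labels have a common expected loss. The size of the pool they come from plays no role.

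Let $n_\sigma$ be the number of observations with $s_i=\sigma$. When $n_0,n_1\ge1$, the estimator of~\cite{su} is
\begin{align*}
\widehat R(f)&:=m\widehat R_1(f)-(m-1)\widehat R_0(f),\\
\widehat R_\sigma(f)&:=\frac1{n_\sigma}\sum_{i:s_i=\sigma}\bar\ell(x_i,L_i;f).
\end{align*}
All statements about the sample below are conditional on a response sequence $(s_1,\ldots,s_n)$ with $n_0,n_1\ge1$. Under this conditioning the pairs $(x_i,L_i)$ are independent, and each has the law of $(X,L)$ given $s=s_i$. Theorem~\ref{th:main} therefore says that $\widehat R(f)$ is unbiased.

\subsection{Conditional Generalization and Excess Risk}

From now on, let $\mathcal F$ be a class of predictors with $0\le\ell(f(x),j)\le C_\ell$ for all $f\in\mathcal F$, $x$, and $j$, where $C_\ell>0$. As usual, suprema over $\mathcal F$ are assumed measurable. The Rademacher complexity of the loss class in group $\sigma$ is
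\[
\mathfrak R_\sigma:=E\Bigl[\sup_{f\in\mathcal F}\frac1{n_\sigma}\sum_{i:s_i=\sigma}\xi_i\,\bar\ell(x_i,L_i;f)\Bigr],
\]
where the $\xi_i$ are independent uniform signs.

\begin{theorem}[Uniform deviation and excess risk]\label{th:gen}
For $\delta\in(0,1)$, put
\[
\varepsilon_\sigma:=2\mathfrak R_\sigma+C_\ell\sqrt{\frac{\log(4/\delta)}{2n_\sigma}}.
\]
With conditional probability at least $1-\delta$,
\[
\sup_{f\in\mathcal F}|\widehat R(f)-R(f)|\le m\varepsilon_1+(m-1)\varepsilon_0,
\]
and every minimizer $\hat f$ of $\widehat R$ over $\mathcal F$ satisfies
\[
R(\hat f)-\inf_{f\in\mathcal F}R(f)\le 2m\varepsilon_1+2(m-1)\varepsilon_0.
\]
\end{theorem}

Under the growth condition $\mathfrak R_\sigma\le\rho C_R/\sqrt{n_\sigma}$, where $\rho$ and $C_R$ are the Lipschitz and complexity constants of~\cite{su}, this gives the bounds of \cite[Theorem~2]{su}.

\section{Negative Empirical Risk and Its Correction}

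Because $\widehat R(f)$ subtracts an estimate of $(m-1)c$, it can be negative even for a non-negative loss. In the manner of~\cite{kiryo,lu}, Su et al.\ replace it by $\widetilde R(f):=\phi(\widehat R(f))$, where
\[
\phi(z):=\max\{z,-\kappa z\},\qquad \kappa\ge0.
\]

\begin{theorem}[Bias and deviation after correction]\label{th:corr}
Fix $f\in\mathcal F$ with $R(f)\ge\zeta_f>0$, and put
\[
V:=C_\ell^2\Bigl(\frac{m^2}{n_1}+\frac{(m-1)^2}{n_0}\Bigr),
\qquad
\Delta_f:=e^{-2\zeta_f^2/V}.
\]
Then
\[
0\le E[\widetilde R(f)]-R(f)\le(\kappa+1)(m-1)C_\ell\,\Delta_f.
\]
For $\delta\in(0,1)$, with conditional probability at least $1-\delta$,
\[
|\widetilde R(f)-R(f)|\le\max\{1,\kappa\}\sqrt{\frac V2\log\frac2\delta}.
\]
\end{theorem}

This implies \cite[Theorem~3]{su}, which has $2m-1$ in place of $m-1$ in the bias bound and an extra multiple of $\Delta_f$ in the deviation bound. The method for bounding the bias is that of Kiryo et al.~\cite{kiryo}.

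\section{Conclusion}

The risk identity for random label-subset queries follows from one shuffle and linearity of expectation. Its coefficients are the number of labels in a query and the number of wrong labels in a positive query. Explicit response-conditioned densities are needed neither for the identity nor for the finite-sample guarantees built on it.

\appendices

\section{Proof of Theorem~\ref{th:main}}

Given $(X,Y)$, list the labels other than $Y$ in a uniformly random order $W=(W_1,\ldots,W_{k-1})$. Insert $Y$ at a position $T$ that is uniform on $\{1,\ldots,k\}$ and independent of $(X,Y,W)$. Let $L$ be the set of the first $m$ entries. Given $(X,Y)$, each ordering of $\mathcal Y$ arises from exactly one pair $(W,T)$. The ordering is thus uniform, and so is $L$, as Assumption~\ref{as:query} requires. By construction,
\[
(s,L)=
\begin{cases}
(1,\{Y,W_1,\ldots,W_{m-1}\}), & T\le m,\\
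(0,\{W_1,\ldots,W_m\}), & T>m.
\end{cases}
\]

Given $(X,Y)$, each $W_i$ is a uniform wrong label, so $c:=E[\ell(f(X),W_i)]$ does not depend on $i$. Since $s$ is a function of $T$, conditioning on it does not change the law of $(X,Y,W)$. Adding the losses over $L$ therefore gives
\[
m\,E[\bar\ell\mid s=1]=R(f)+(m-1)c,
\qquad
E[\bar\ell\mid s=0]=c.
\]
Substituting the second equation into the first proves \eqref{eq:main}.\hfill$\square$

\section{Proof of Theorem~\ref{th:gen}}

We use the standard Rademacher bound \cite[Theorem~3.3]{mohri}. Let $\mathcal G$ be a class of $[0,C]$-valued functions with expected Rademacher complexity $\mathfrak R$ on an i.i.d.\ sample $Z_1,\ldots,Z_r$. Then, with probability at least $1-\eta$, every $g\in\mathcal G$ satisfies
\[
E[g(Z_1)]-\frac1r\sum_{i=1}^r g(Z_i)\le2\mathfrak R+C\sqrt{\frac{\log(1/\eta)}{2r}}.
\]
In each response group, apply this with $\eta=\delta/4$ to the functions $\bar\ell(\cdot,\cdot;f)$ and to the functions $C_\ell-\bar\ell(\cdot,\cdot;f)$. The two classes have the same complexity, since the signs are symmetric. By a union bound, with probability at least $1-\delta$,
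\[
\bigl|\widehat R_\sigma(f)-E[\bar\ell\mid s=\sigma]\bigr|\le\varepsilon_\sigma
\]
for all $f\in\mathcal F$ and both $\sigma$. Theorem~\ref{th:main} and the triangle inequality now give $|\widehat R(f)-R(f)|\le\varepsilon:=m\varepsilon_1+(m-1)\varepsilon_0$. On the same event, every $f\in\mathcal F$ satisfies
\[
R(\hat f)\le\widehat R(\hat f)+\varepsilon\le\widehat R(f)+\varepsilon\le R(f)+2\varepsilon,
\]
which is the second claim.\hfill$\square$

\section{Proof of Theorem~\ref{th:corr}}

We omit the argument $f$. Hoeffding's inequality~\cite{hoeffding} concerns a sum of independent variables lying in intervals whose squared lengths total $V$. It states that the sum exceeds its mean by at least $t>0$ with probability at most $e^{-2t^2/V}$, and likewise for the lower tail. The estimator $\widehat R$ is such a sum, with $n_1$ intervals of length $mC_\ell/n_1$ and $n_0$ of length $(m-1)C_\ell/n_0$. Its mean is $R$ by Theorem~\ref{th:main}. In particular, $P(\widehat R<0)\le\Delta_f$.

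Since $\widehat R\ge-(m-1)C_\ell$,
\[
0\le\phi(\widehat R)-\widehat R\le(\kappa+1)(m-1)C_\ell\,\mathbf 1\{\widehat R<0\}.
\]
Taking expectations gives the bias bound. Since $\phi(R)=R$ and $\phi$ is $\max\{1,\kappa\}$-Lipschitz,
\[
|\widetilde R-R|\le\max\{1,\kappa\}\,|\widehat R-R|.
\]
The two tail bounds with $t=\sqrt{(V/2)\log(2/\delta)}$ complete the proof.\hfill$\square$

\end{document}
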